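# Finite-Sample Confidence Intervals and Data-Driven Asymptotic Normality for the Conditional Mode of Censored Functional Data Under Shape or Smoothness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional mode of an independently right-censored lifetime given a covariate in a semi-metric space. The lifetime depends on the past only through the current covariate, and its conditional density is Hölder in the covariate with a known exponent. As a function of time, this density is assumed to be unimodal, or bell-shaped of a given order $k\ge3$, or in a given Hölder ball.

When the Hölder constant in the covariate is also known, we construct a confidence interval that is valid for every sample size and every covariate process. Under an ergodic small-ball condition and a nondegenerate peak, its length attains an oracle rate with no logarithmic loss. For independent data and densities of exact local power order, no valid interval is shorter in order. In the two smooth models, the same asymptotic conditions give a central limit theorem centred at the true mode, with data-driven bandwidths, within an arbitrarily slowly growing factor of the oracle rate.

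**Keywords:** Asymptotic normality; Bell-shaped density; Censored data; Conditional mode; Ergodic functional data; Finite-sample confidence interval

**MSC 2010 No.:** 62G15, 62G20, 62N01, 62M10

## 1. Introduction

Lifetimes are often skewed and only partly observed, and the information available on a subject may be a whole curve. The most likely lifetime given that curve is then a natural prediction. Its accuracy is hard to assess, because the location of a mode depends on the derivative of a density.

Kernel estimation of the mode goes back to Parzen (1962). Eddy (1980) and Romano (1988) developed its limit theory, Tsybakov (1990) found the minimax rates, and Klemelä (2005) studied adaptation. Khardani et al. (2010) treated the conditional mode under censoring. For ergodic functional covariates, Laib and Louani (2010) introduced a martingale method, which Chaouch et al. (2017) applied to the mode.

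Akkal et al. (2021) combine censoring with ergodic functional data. They state a rate for the kernel conditional mode (their Theorem 4.1, whose proof bounds the squared error), a central limit theorem (their Theorem 4.3), and the resulting confidence interval. A theorem of this kind needs bandwidths tuned to the smoothness so that the bias is negligible. It gives no coverage guarantee at any fixed sample size.

For independent, uncensored data without covariates, shape constraints have been used to avoid such tuning. Doss and Wellner (2019) obtained asymptotic intervals under log-concavity, where the rate at a quadratic peak is $n^{-1/5}$. Arias-Castro et al. (2022) showed that $n^{-1/(2\beta+1)}$ is the minimax estimation rate at a peak of order $\beta$. Paul and Kuchibhotla (2025) constructed finite-sample confidence sets under unimodality. Their bounds on the width exceed this rate by a diverging factor.

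The present work strengthens the three conclusions of Akkal et al. by means of a different estimator. We keep their sampling scheme and their Hölder condition in the covariate, whose exponent must be known. In time we allow three models: their Hölder condition with known constants, unimodality alone, or a bell shape of order $k\ge3$. The last restricts only the signs of derivatives. The asymptotic statements below need an ergodic small-ball condition and a nondegenerate peak.

1. The estimator attains an oracle rate $r_n$ in probability, with no logarithmic factor. In the shape models it adapts to the unknown local regularity (Theorem 4.1).
2. In the Hölder and bell-shaped models, a one-step version is asymptotically normal about the true mode, with no bandwidth condition to verify (Theorem 4.2).
3. Given the Hölder constant in the covariate, there is an interval with guaranteed coverage for every $n\ge3$ and length $O_P(r_n)$ (Theorem 4.3). For independent data, this length is optimal at each density of exact power order (Theorem 4.4).

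To our knowledge, the third result is new even without censoring and covariates. There it removes the diverging factor of Paul and Kuchibhotla. It also shows that qualitative assumptions alone allow valid intervals much shorter than $n^{-1/5}$. At a $C^k$ density with a nondegenerate peak, bell shape of order $k$ gives length $O_P(n^{-(k-1)/(2k+1)})$.

Several ideas are borrowed. Intersecting a confidence region with a shape class follows Hengartner and Stark (1995), Dümbgen (2003) and Davies et al. (2009). Sign changes of derivatives were used by Donoho (1988) and Mammen (1991); for bell-shaped functions see Kwaśnicki (2020). Optimality at individual functions was established in Gaussian models by Cai et al. (2013) and, for the minimiser of a convex function, by Cai et al. (2024). Our lower bounds are two-point arguments in the manner of Low (1997) and Liu and Brown (1993). We add a local stability property of bell shape (Lemma 4.4), and a test that examines each candidate density most closely at its own mode and its own critical scale.

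Section 2 describes the model and the estimator, and Section 3 lists the hypotheses. Section 4 contains the results and proofs, Section 5 gives examples, and Section 6 concludes.

Let $(Z_i,T_i)_{i\ge1}$ take values in $E\times[0,\infty)$, where $(E,d)$ is a semi-metric space. Let $\varphi(\cdot|z)$ be the conditional density of $T_i$ given $Z_i=z$. Fix $z\in E$ and a compact interval $\mathcal S$; after a change of time unit, $\mathcal S=[\tau-1,\tau]$. We write $f=\varphi(\cdot|z)$, and the target is the mode $\theta=\theta(z)$ of $f$ on $\mathcal S$.

## 2. The Model

The censoring times $C_i\ge0$ have survival function $\bar G=e^{-\Lambda}$. We observe $(X_i,\delta_i,Z_i)_{i\le n}$, where $X_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1_{\{T_i\le C_i\}}$.

The statistician chooses one of the following classes $\mathcal C$ of nonnegative integrable functions on $\mathcal S$.

* **Unimodal, $\mathcal B_1$.** The function $g$ is nondecreasing to the left of some $t_g\in\mathcal S$ and nonincreasing to its right.
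* **Bell-shaped of order $k\ge3$, $\mathcal B_k$.** Here $g\in C^{k-1}(\mathcal S)$, and there are nondecreasing integer-valued functions $v_0\equiv0,v_1,\dots,v_k$ on $\mathcal S$ with $v_j-v_{j-1}\in\{0,1\}$, such that
$$(-1)^{v_j}g^{(j)}\ge0\quad\text{on each open interval where $v_j$ is constant},\qquad 0\le j\le k.$$
For $j=k$ this means that $(-1)^{v_k}g^{(k-1)}$ is nondecreasing there. The case $j=1$ shows that $\mathcal B_k\subset\mathcal B_1$.
* **Hölder, $\mathcal H$.** Here $g\in C^2(\mathcal S)$ and $|g''(s)-g''(t)|\le L|s-t|^{\alpha_0}$, with $L$ and $\alpha_0\in(0,1]$ given. The point $t_g$ is a maximiser of $g$, and we set $k=3$.

A *candidate* is a function $g\in\mathcal C$ together with a choice of mode $t_g$. We call $\mathcal B_k$ ($k\ge3$) and $\mathcal H$ the *smooth models*. The roughness of a candidate at scale $h$ is
$$b_g(h)=h^{k-2}\min_{c\in\mathbb R}\int_{\mathcal S\cap[t_g-h,t_g+h]}|g^{(k-1)}(t)-c|\,dt$$
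in $\mathcal B_k$, including $k=1$. In $\mathcal H$ we put $b_g(h)=h^{2+\alpha_0}$.

Split the sample into three consecutive blocks of size $\lfloor n/3\rfloor$. From the **first block** compute
$$Y(t)=\#\{i:X_i\ge t\},\qquad \widehat\Lambda(t)=\sum_{i:X_i\le t}\frac{1-\delta_i}{Y(X_i)},\qquad \nu(r)=\#\{i:d(z,Z_i)\le r\}.$$
With $\alpha$ the exponent in (H2) below, define for integers $l\ge0$
$$h_l=2^{-l},\qquad \epsilon_l=\min\{e>0:e^2h_l\,\nu(e^{1/\alpha})\ge1\},\qquad N_l=\Big\lceil\frac1{2\epsilon_l^2h_l}\Big\rceil,$$
and let $\bar l=\max\{l:l^2\epsilon_l\le1\}$. These definitions give
$$\epsilon_l\le\epsilon_{l+1}\le\sqrt2\,\epsilon_l,\qquad \epsilon_l\le\bar l^{-2}\quad(l\le\bar l).\tag{1}$$

Let $U_l$ consist of the first $N_l$ indices of the **second block** with $d(z,Z_i)^\alpha\le\epsilon_l$. A level $1\le l\le\bar l$ is *available* if there are that many. The cells of level $l$ are the $2^l$ dyadic subintervals of $\mathcal S$ of length $h_l$. For such a cell $J$, put
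$$\widehat p_J=\frac1{N_lh_l}\sum_{i\in U_l}\delta_ie^{\widehat\Lambda(X_i)}\mathbf 1_{\{X_i\in J\}},\qquad p_J(g)=\frac1{h_l}\int_Jg.$$

The *critical level* of a candidate is
$$\ell(g)=\max\{l\le\bar l:\ b_g(h_i)\ge(l-i)^2\epsilon_i\ \text{ for all }0\le i\le l\}.\tag{2}$$
Its discrepancy from the data is
$$D_n(g)=\max_{l,J}\frac{\big|\sqrt{1+\widehat p_J}-\sqrt{1+p_J(g)}\big|}{\epsilon_l\,\pi_g(J)},\qquad \pi_g(J)=1+|l-\ell(g)|+\frac{\operatorname{dist}(t_g,J)}{h_l}.\tag{3}$$
The maximum is over the cells of the available levels, and is zero if there are none.

Let $\widehat g$ be any candidate, chosen measurably from the first two blocks, with $D_n(\widehat g)\le\inf_gD_n(g)+1$. Our estimator is $\widehat\theta=t_{\widehat g}$. The third block is used only in Section 4.2.

## 3. Notations and Hypotheses

Let $\mathcal G_{i-1}$ be generated by $(Z_j,T_j,C_j)_{j<i}$ and $Z_i$. Put $F_z(r)=\mathbb P(d(z,Z_1)\le r)$, and let $F_{z,n}$ be its empirical version. The letters $c,C$ denote positive constants that may change from line to line. Suprema over candidates are understood in outer probability.

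**(H1)** Given $\mathcal G_{i-1}$, $T_i$ has density $\varphi(\cdot|Z_i)$. The $C_i$ are i.i.d. and independent of $(Z_i,T_i)_{i\ge1}$. Their distribution is continuous, and $\bar G(\tau)>0$.

**(H2)** $|\varphi(t|z')-f(t)|\le A\,d(z,z')^\alpha$ for $t\in\mathcal S$ and $d(z,z')\le1$, where $A,\alpha>0$.

**(H3)** The restriction of $f$ to $\mathcal S$, with $t_f=\theta$, is a candidate.

**(H4)** The sequence $(Z_i,T_i)$ is stationary and ergodic, $\mathbb P(T_1>\tau)>0$, and $F_z(r)>0$ for $r>0$. For all deterministic sequences $\rho_n\to0$ and $A_n\to\infty$,
$$\sup_{r\le\rho_n}\frac{n|F_{z,n}(r)-F_z(r)|}{A_n+nF_z(r)}\xrightarrow{\mathbb P}0.$$

**(H5)** The mode $\theta$ is interior to $\mathcal S$, and the following holds.

* **(a)** In $\mathcal B_1$: $f(\theta)-f(t)\asymp|t-\theta|^\beta$ near $\theta$, for some unknown $\beta>0$.
* **(b)** In the smooth models: $\theta$ is the unique maximiser and $\kappa=-f''(\theta)>0$. In $\mathcal B_k$, moreover, $f^{(k-1)}$ vanishes identically on no neighbourhood of $\theta$. In this case we set $\beta=2$.

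To express the rates, let
$$e_n(h)=\min\{e>0:e^2h\,nF_z(e^{1/\alpha})\ge1\}.$$
We have $e_n(h)\le e_n(h/a)\le\sqrt a\,e_n(h)$ for $a\ge1$, so $e_n$ is continuous and nonincreasing. For $m>0$, let $\omega_n(m)$ be the solution $h$ of $e_n(h)=h^m$. Define
$$r_n=\omega_n(\beta)\ \text{ in }\mathcal B_1,\qquad r_n=\inf_{0<h\le1}\frac{b_f(h)+e_n(h)}{h}\ \text{ in the smooth models}.\tag{4}$$
The second expression is the bias–variance balance for $f'(\theta)$ that one would choose if $b_f$ were known.

**Remark 3.1.** The finite-sample statements use only (H1)–(H3). The first part of (H1) is the usual martingale assumption of the ergodic literature, stated for the whole conditional law. The last condition in (H5)(b) is automatic when $k=3$.

The limit in (H4) holds for i.i.d. covariates. It also holds under (H0)(a)–(c) of Akkal et al. (2021) with $f_1(z)>0$. Indeed, those conditions make the compensator of $nF_{z,n}(r)$ equivalent to $nF_z(r)$ as $n\to\infty$ and $r\to0$. The remaining martingale has variance at most $nF_z(r)$. It is controlled by Chebyshev's inequality on a geometric grid of values of $F_z$, followed by monotonicity.

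## 4. Main Results

### 4.1. Pointwise rate of convergence

We first bound the discrepancy of the true density. For $\eta\in(0,1)$, put $\xi_n=4\sqrt{n/\eta}\,/Y(\tau)$ and
$$c_n(\eta)=\frac A2+e^{(\widehat\Lambda(\tau)+\xi_n)/2}\Big\{\sqrt{2\log(40/\eta)}+\sqrt n\,(e^{\xi_n/2}-1)\Big\}.$$
Both are infinite if $Y(\tau)=0$.

**Proposition 4.1.** *Under (H1)–(H3), for every $n\ge3$,*
$$\mathbb P\big(D_n(f)>c_n(\eta)\big)\le\eta.$$
*If (H4) also holds, then $c_n(\eta)=O_P(1)$ and $D_n(f)=O_P(1)$.*

**Proof:** We use two lemmas.

**Lemma 4.1.** *Under (H1), $\mathbb P(\sup_{t\le\tau}|\widehat\Lambda(t)-\Lambda(t)|>\xi_n)\le\eta/2$.*

**Proof:** Condition on all the $T_i$. The process counting the observed censoring times in the first block has compensator $\int Y\,d\Lambda$. Hence, with $y_j=n2^{-j}$ and $j\ge1$,
$$M_j(t)=\int_0^t\mathbf 1_{\{Y\ge y_j\}}\,d(\widehat\Lambda-\Lambda)$$
is a square-integrable martingale on $[0,\tau]$. Its jumps have size $1/Y$ and occur at distinct values of $Y$. Its quadratic variation is therefore at most $\sum_{i\ge y_j}i^{-2}\le2/y_j$. By Doob's inequality,
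$$\mathbb P\big(\sup|M_j|>2\sqrt{n/\eta}\,/y_j\big)\le\eta2^{-j-1}.$$
Sum over $j$. If $Y(\tau)>0$, use an index with $y_j\le Y(\tau)\le2y_j$, for which $M_j=\widehat\Lambda-\Lambda$ on $[0,\tau]$. ■

**Lemma 4.2.** *Let $S$ be a finite sum of adapted $[0,1]$-valued variables, and let $V$ be the sum of their successive conditional means. For $\mu\ge0$ and $x>0$, each of the events*
$$\{\sqrt S>\sqrt\mu+\sqrt x,\ V\le\mu\},\qquad\{\sqrt S<\sqrt\mu-\sqrt x,\ V\ge\mu\}$$
*has probability at most $e^{-x}$.*

**Proof:** Convexity and successive conditioning give $\mathbb E\exp\{\lambda S-(e^\lambda-1)V\}\le1$ for every real $\lambda$. Take $a=(\sqrt\mu\pm\sqrt x)^2$ and $e^\lambda=a/\mu$. Now use Markov's inequality and $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$. The case $\mu=0$ follows by a limit, and the second event is empty if $x\ge\mu$. ■

We return to the proposition. Let $\widetilde p_J$ be $\widehat p_J$ with $\Lambda$ in place of $\widehat\Lambda$, and put $B=e^{\Lambda(\tau)}$. Condition on the first block, which fixes $\epsilon_l,N_l,\bar l$ and $\pi_f$.

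The event $\{i\in U_l\}$ belongs to $\mathcal G_{i-1}$. On it, (H1) and (H2) give
$$\mathbb E\big[\delta_ie^{\Lambda(X_i)}\mathbf 1_{\{X_i\in J\}}\mid\mathcal G_{i-1}\big]=\int_J\varphi(t|Z_i)\,dt\in[h_lp_J^-,h_lp_J^+],$$
where $p_J^\pm=(p_J(f)\pm A\epsilon_l)_+$.

Apply Lemma 4.2 to $S=N_lh_l\widetilde p_J/B$ with $x=x_0\pi_f(J)$ and $x_0=\log(40/\eta)\ge1$. The total failure probability is at most
$$2e^{-x_0}\sum_{l,J}e^{1-\pi_f(J)}\le2e^{-x_0}\,\frac{1+e^{-1}}{1-e^{-1}}\Big(1+\frac2{1-e^{-1}}\Big)\le\frac\eta2.$$
Outside this event, every cell of every available level satisfies
$$\sqrt{p_J^-}-\epsilon_l\sqrt{2Bx_0\pi_f(J)}\le\sqrt{\widetilde p_J}\le\sqrt{p_J^+}+\epsilon_l\sqrt{2Bx_0\pi_f(J)}.$$

Next, $\widetilde p_J\le B/h_l\le Bn\epsilon_l^2$. Outside the exceptional event of Lemma 4.1 we therefore have
$$|\sqrt{\widehat p_J}-\sqrt{\widetilde p_J}|\le\sqrt{Bn}\,(e^{\xi_n/2}-1)\epsilon_l,\qquad B\le e^{\widehat\Lambda(\tau)+\xi_n}.$$
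The first claim follows, because $\pi_f\ge1$ and
$$|\sqrt{1+a}-\sqrt{1+b}|\le\min\{|\sqrt a-\sqrt b|,\ |a-b|/2\}.$$

Under (H4), $Y(\tau)/n$ has a positive limit. Thus $\xi_n=O_P(n^{-1/2})$ and $c_n(\eta)=O_P(1)$. Since $\eta$ is arbitrary, $D_n(f)=O_P(1)$. ■

**Theorem 4.1.** *Under (H1)–(H5), for each fixed $M$,*
$$\sup\{|t_g-\theta|:D_n(g)\le M\}=O_P(r_n),$$
*where the supremum of the empty set is zero. In particular, $\widehat\theta-\theta=O_P(r_n)$.*

**Proof:** We need one lemma on the design and two on shape.

**Lemma 4.3.** *Under (H4), $\bar l\to\infty$ in probability. With probability tending to one, the following holds for all $0\le l\le\bar l$. The second and third blocks each contain at least $N_l$ indices with $d(z,Z_i)^\alpha\le\epsilon_l$, and*
$$e_n(h_l)\le\epsilon_l\le2e_n(h_l).$$

**Proof:** The ergodic theorem gives $\epsilon_0\to0$, so $\bar l\to\infty$ by (1). Choose deterministic $A_n\to\infty$ and $\rho_n\to0$ such that $\bar l^4\ge A_n$ and $\bar l^{-2/\alpha}\le\rho_n$ with probability tending to one.

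Apply (H4) at the ends of the three blocks and subtract. It follows that all three block counts equal $(1+o_P(1))nF_z(r)/3$, uniformly over the radii $r\le\rho_n$ at which $\nu(r)\ge A_n$ or $nF_z(r)\ge A_n$.

At $r=\epsilon_l^{1/\alpha}$ we have $\nu(r)\ge1/(\epsilon_l^2h_l)\ge A_n$. This gives the required counts. It also gives $nF_z(r)\ge\nu(r)$, and hence $e_n(h_l)\le\epsilon_l$. At $r=e_n(h_l)^{1/\alpha}$ we then have $nF_z(r)\ge A_n$, so $\nu(r)\ge nF_z(r)/4$. This gives $\epsilon_l\le2e_n(h_l)$. ■

**Lemma 4.4.** *Let $k\ge3$, and let $f\in\mathcal B_k$ satisfy (H5)(b). There is $\rho>0$ with the following property. If $g_n\in\mathcal B_k$ and $g_n\,dt\to f\,dt$ weakly on $\mathcal S$, then for all large $n$ one of $\pm g_n^{(k-1)}$ is unimodal on $[\theta-\rho,\theta+\rho]$.*

**Proof:** Suppose not. A diagonal argument gives a sequence converging weakly to $f$ for which the conclusion fails on $[\theta-1/n,\theta+1/n]$. Let $v_{j,n}$ be the integer-valued functions attached to $g_n$. By Helly's theorem, we may assume that $v_{j,n}\to v_j$ pointwise for every $j$.

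Choose $\rho'>0$ such that each $v_j$ takes a constant value $v_j^-$ on $[\theta-\rho',\theta)$ and a constant value $v_j^+$ on $(\theta,\theta+\rho']$. On compact subintervals of these, $v_{j,n}=v_j^\pm$ eventually. Weak convergence then gives $(-1)^{v_j^\pm}f^{(j)}\ge0$ on the respective sides, in the sense of distributions.

We claim that $v_k^+-v_k^-\le1$. Otherwise, let $j$ be the first index with $v_j^+-v_j^-\ge2$. Since $v_j-v_{j-1}\in\{0,1\}$, there is an integer $v$ with
$$v_{j-1}^-=v_j^-=v,\qquad v_{j-1}^+=v+1,\qquad v_j^+=v+2.$$
The continuous function $(-1)^vf^{(j-1)}$ is then nonnegative and nondecreasing just left of $\theta$. It is nonpositive and nondecreasing just right of $\theta$. So it vanishes near $\theta$, and so does $f^{(k-1)}$, contrary to (H5)(b).

Thus, for large $n$, $v_{k,n}$ takes at most two consecutive values on $[\theta-\rho',\theta+\rho']$. One of $\pm g_n^{(k-1)}$ is then unimodal there, a contradiction. ■

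**Lemma 4.5.** *Let $K=5k$, $h=h_l$ and $I_a=[\theta-ah,\theta+ah]$, with $I_K\subset\mathcal S$. Let $w\in C^{k-1}(I_K)$, or let $w$ be integrable if $k=1$. Suppose that one of $\pm w^{(k-1)}$ is unimodal on $I_K$, and that $|p_J(w)|\le\Xi$ for every cell $J\subset I_K$ of level $l$. Then, with $C$ depending only on $k$,*
$$h^{k-2}\int_{I_{2k}}|w^{(k-1)}|\le C\Xi,\qquad\text{and, if }k\ge3,\qquad\sup_{I_{2k}}(|w|+h|w'|)\le C\Xi.$$

**Proof:** Rescale so that $h=1$, and assume that $u=w^{(k-1)}$ is unimodal. The $(k-1)$-th difference of $k$ consecutive cell averages equals $\int uQ$, where $Q$ is a translate of the $k$-fold convolution of $\mathbf 1_{[0,1]}$. These translates are probability densities, have supports of length $k$, and sum to one. Whenever the support lies in $I_K$,
$$\Big|\int uQ\Big|\le\Xi':=2^{k-1}\Xi.$$

Each of $[\theta-5k,\theta-3k]$ and $[\theta+3k,\theta+5k]$ contains such a support, so $u\ge-\Xi'$ on a set of positive measure in each. By unimodality, $u+\Xi'\ge0$ almost everywhere on $I_{3k}$. Now sum the inequalities $\int(u+\Xi')Q\le2\Xi'$ over the boundedly many $Q$ whose support meets $I_{2k}$. This proves the first bound.

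If $k\ge3$, then on $I_{2k}$ the function $w$ is within $C\Xi$, in $C^1$ norm, of its Taylor polynomial of degree $k-2$. The cell averages of that polynomial are therefore at most $C\Xi$ in absolute value. A polynomial of degree at most $k-2$ is determined by its averages over $k-1$ consecutive cells. Equivalence of norms gives the second bound. ■

We now prove the theorem. Enlarging $M$, we may work on the event that $D_n(f)\le M$, that the conclusions of Lemma 4.3 hold, and that $\bar l$ exceeds a deterministic sequence tending to infinity. The rest of the argument is deterministic. It holds for large $n$, uniformly over candidates with $D_n(g)\le M$. Write $u=|t_g-\theta|$.

*Step 1: the critical level of $f$.* For some $\gamma>0$,
$$b_f(h_{l-i})\ge c2^{\gamma i}b_f(h_l)\quad(0\le i\le l),\qquad b_f(h)\le Ch^\beta.\tag{5}$$
In the smooth models this holds because $b_f(h)/h$ is nondecreasing and $b_f(h)=o(h^2)$. In $\mathcal B_1$ it holds because $b_f(h)\asymp h^\beta$. For the lower bound there, compare the values of $f$ on $|t-\theta|\le ch$, with $c$ small, and on $h/2\le|t-\theta|\le h$.

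Let $l_*$ be the largest $l\le\bar l$ with $b_f(h_l)\ge\epsilon_l$, or zero if there is none. By (1) and (5),
$$b_f(h_l)\ge c2^{\gamma(l_*-l)}\epsilon_l\qquad(l<l_*).\tag{6}$$
Hence $\ell(f)\ge l_*-C$. Taking $i=l-1$ in (2) gives $\ell(f)\le l_*+1$. Also $\bar l-l_*\to\infty$, since for $l_*>0$
$$C2^{-\beta l_*}\ge\epsilon_{l_*}\ge2^{-(\bar l+1-l_*)/2}(\bar l+1)^{-2}.$$

Put $y_*=h_{l_*}^\beta/\epsilon_{l_*}$. In $\mathcal B_1$, the definition of $l_*$ gives $y_*\asymp1$, and so $h_{l_*}\asymp r_n$. In the smooth models,
$$y_*\to\infty,\qquad r_n\asymp\epsilon_{l_*}/h_{l_*}.\tag{7}$$
The first relation follows from $b_f(h)=o(h^2)$ when $l_*$ is large, and from (1) when $l_*$ is bounded. For the upper bound on $r_n$, take $h=h_{l_*+1}$ in (4). For the lower bound, use the monotonicity of $e_n(h)/h$ when $h\le h_{l_*}$, and that of $b_f(h)/h$ when $h>h_{l_*}$.

*Step 2: comparison of $g$ with $f$.* By (3),
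$$|\sqrt{1+p_J(g)}-\sqrt{1+p_J(f)}|\le M\epsilon_l\{\pi_g(J)+\pi_f(J)\}.\tag{8}$$
At any fixed level, the right side tends to zero by (1). Hence $g\,dt\to f\,dt$ weakly, and it follows that $u\to0$. In the shape models this is because monotonicity on an interval survives weak limits. In $\mathcal H$ it is because sets with bounded integrals are relatively compact in $C^2$.

Fix any $K'$. Suppose that $1\le l\le\bar l$ and $u\le K'h_l$, and let $J$ be a cell of level $l$ within $K'h_l$ of $\theta$. The right side of (8) is again $o(1)$. Since $f$ is bounded,
$$|p_J(g)-p_J(f)|\le C\Delta_l,\qquad\Delta_l:=\epsilon_l\big(1+|l-\ell(g)|+|l-l_*|\big).\tag{9}$$

Choose $\rho$ with $[\theta-\rho,\theta+\rho]\subset\mathcal S$. In $\mathcal B_k$, $k\ge3$, choose it also as in Lemma 4.4, which applies to both $g$ and $f$. Fix $i_0$ with $Kh_{i_0}\le\min(\rho,1/2)$.

In the shape models, associate with a candidate $g$ and a radius $a$ the following polynomial $P$. Its $(k-1)$-th derivative is the minimising constant in $b_g(a)$, and its lower derivatives agree with those of $g$ at $t_g$. Within distance $a$ of $t_g$, Taylor's formula gives
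$$|g-P|+a|g'-P'|\le Cb_g(a)\quad(k\ge3),\qquad \int|g-P|=a\,b_g(a)\quad(k=1).$$

Suppose that $i_0\le l\le\bar l$ and $u\le h_l$. Apply Lemma 4.5 to $g-P$, where $P$ is associated with $f$ and the radius $Kh_l$. In the shape models this gives
$$b_g(h_l)\le C\{\Delta_l+b_f(Kh_l)\},\tag{10}$$
and for $k\ge3$ it also gives
$$\sup_{|t-\theta|\le2h_l}\big(|g-f|+h_l|g'-f'|\big)\le C\{\Delta_l+b_f(Kh_l)\}.\tag{11}$$
Inequality (11) holds in $\mathcal H$ as well. To see this, expand $g-f$ to second order and use equivalence of norms for quadratics.

Conversely, suppose that $u\le h_i/2$ and $i+i_0\le\bar l$. Apply Lemma 4.5 at level $i+i_0$ to $f-P$, where $P$ is associated with $g$ and the radius $h_i$. In the shape models this gives
$$b_f(h_{i+i_0})\le C\{\Delta_{i+i_0}+b_g(h_i)\}.\tag{12}$$

*Step 3: the critical level of $g$.* Let $j_*=l_*+i_0$, and let $j$ be the largest level not exceeding $j_*$ with $u\le h_j$. Since $u\to0$, we have $j\ge i_0$. Put $s=j_*-j$ and $q=|\ell(g)-j|$. We claim that
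$$q\le C\Big(1+s+\sqrt{b_f(Kh_j)/\epsilon_j}\Big).\tag{13}$$
In $\mathcal H$ this is clear, because $\ell(g)=\ell(f)$. Consider the shape models.

If $\ell(g)>j$, then (2) and (10) give
$$q^2\epsilon_j\le C\{\epsilon_j(1+q+s)+b_f(Kh_j)\},$$
which implies (13).

If $\ell(g)<j$, the level $\ell(g)+1$ fails the test in (2). So there is $i\le\ell(g)$ with $b_g(h_i)<(j_*-i)^2\epsilon_i$, and $u\le h_i/2$. If $i+i_0\ge l_*$, then $j_*-i\le2i_0$. Otherwise (6) and (12) give $2^{\gamma(j_*-i)}\le C(j_*-i)^2$. In both cases $q\le j_*-i\le C$.

*Step 4: the mode of $g$.* Suppose that $s>0$, so that $h_j/2<u\le h_j$. Then
$$h_j^\beta\le C\epsilon_j(1+q+s).\tag{14}$$
In the smooth models this follows from (11), since $g'(t_g)=0$, $|f'(t_g)|\ge\kappa u/2$ and $b_f(Kh_j)=o(h_j^2)$.

In $\mathcal B_1$, take cells $J,J'$ of level $j+i_1$ containing $\theta$ and $(\theta+t_g)/2$, where $i_1$ is a large constant. By (H5)(a), $p_J(f)-p_{J'}(f)\ge ch_j^\beta$. By unimodality, $p_J(g)\le p_{J'}(g)$. Now (9) gives (14).

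Put $y=h_j^\beta/\epsilon_j\ge2^{\beta s}y_*$. By (5), (13) and (14), $y\le C(1+s+\sqrt y)$. Therefore
$$2^{\beta s}y_*\le C(1+s).$$
In $\mathcal B_1$ this forces $s\le C$, so $u\le Ch_{l_*}\le Cr_n$. The same bound is immediate when $s=0$.

In the smooth models the last display contradicts (7), so $s=0$. Since $b_f(Kh_{j_*})\le b_f(h_{l_*+1})\le\epsilon_{j_*}$, (13) and (11) yield
$$|\ell(g)-l_*|\le C,\qquad\sup_{|t-\theta|\le2h_{j_*}}\big(|g-f|+|g'-f'|\big)\le Cr_n.\tag{15}$$
Evaluating at $t_g$ gives $\kappa u/2\le Cr_n$.

Finally, $D_n(\widehat g)\le D_n(f)+1=O_P(1)$, which proves the statement on $\widehat\theta$. ■

### 4.2. Asymptotic normality

Consider a smooth model. Let $W\in C^1(\mathbb R)$ be supported in $[-1,1]$, with $\int W=1$ and $\int v^jW(v)\,dv=0$ for $1\le j\le k-2$. For $k=3$, a symmetric probability kernel will do. Fix any sequence $a_n\to\infty$, and set
$$\widehat l=\ell(\widehat g),\quad\epsilon=\epsilon_{\widehat l},\quad N=N_{\widehat l},\quad\widehat a=\min(a_n,1/\epsilon),\quad h=h_{\widehat l}/\widehat a.$$
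Let $U$ consist of the first $N$ indices of the third block with $d(z,Z_i)^\alpha\le\epsilon$. Define
$$\widehat\kappa=-\frac{\widehat g'(\widehat\theta+\sqrt\epsilon)}{\sqrt\epsilon},\qquad\check\theta=\widehat\theta+\frac1{\widehat\kappa Nh^2}\sum_{i\in U}\delta_ie^{\widehat\Lambda(X_i)}W'\Big(\frac{\widehat\theta-X_i}h\Big),$$
and
$$\widehat s_n^{\,2}=\frac{\widehat g(\widehat\theta)\,e^{\widehat\Lambda(\widehat\theta)}}{Nh^3\,\widehat\kappa^2}\int W'^2.$$
These quantities are well defined with probability tending to one, and may be set arbitrarily otherwise.

**Theorem 4.2.** *In a smooth model, under (H1)–(H5),*
$$\frac{\check\theta-\theta}{\widehat s_n}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\widehat s_n=O_P(a_n^{3/2}r_n).$$

The construction does not use $A$. In $\mathcal B_k$, no modulus of continuity for $f^{(k-1)}$ is assumed or used.

**Proof:** By (15), $\widehat l=l_*+O_P(1)$. By (7), $r_n=o_P(\sqrt\epsilon)$ and $\sqrt\epsilon=o_P(h_{l_*})$. So (15) and Theorem 4.1 give $\widehat\kappa\to\kappa$ and $\widehat g(\widehat\theta)\to f(\theta)>0$ in probability. We also have $\widehat a\to\infty$, $h/h_{l_*}\to0$ and $Nh\ge1/(2\epsilon)\to\infty$, all in probability.

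Put $\sigma_n=(Nh^3)^{-1/2}$. Up to factors bounded above and below in probability,
$$\sigma_n\asymp\sqrt{\widehat a}\,\epsilon/h\asymp\widehat a^{3/2}r_n.$$
This gives the order of $\widehat s_n$. It also shows that $r_n$ and $\epsilon/h$ are $o_P(\sigma_n)$.

The quantities $\widehat\theta,\epsilon,N,h$ are determined by the first two blocks, and we may assume that $[\widehat\theta-h,\widehat\theta+h]\subset\mathcal S$. Let $\zeta_i=\delta_ie^{\Lambda(X_i)}W'((\widehat\theta-X_i)/h)$. By (H1) and (H2), uniformly in $i\in U$,
$$h^{-2}\mathbb E(\zeta_i|\mathcal G_{i-1})=\int W(v)f'(\widehat\theta-hv)\,dv+O(\epsilon/h),$$
$$h^{-1}\operatorname{Var}(\zeta_i|\mathcal G_{i-1})=V+o_P(1),\qquad V=\frac{f(\theta)}{\bar G(\theta)}\int W'^2.$$
On $|t-\theta|\le h_{l_*+1}$, the function $f'$ is within $Cr_n$ of a polynomial of degree $k-2$, which $W$ reproduces. So the integral in the first line is $f'(\widehat\theta)+O_P(r_n)=O_P(r_n)$.

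The martingale differences
$$(Nh)^{-1/2}\,\mathbf 1_{\{i\in U\}}\{\zeta_i-\mathbb E(\zeta_i|\mathcal G_{i-1})\}$$
are bounded by $C(Nh)^{-1/2}$, so they satisfy the conditional Lindeberg condition. By Lemma 4.3, $|U|=N$ with probability tending to one, so their conditional variances sum to $V+o_P(1)$. Under these two conditions, the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) shows that their sum tends to $\mathcal N(0,V)$.

By Lemma 4.1, replacing $\Lambda$ by $\widehat\Lambda$ changes $(Nh^2)^{-1}\sum_U\zeta_i$ by
$$O_P(n^{-1/2})(Nh^2)^{-1}\sum_U|\zeta_i|=O_P(n^{-1/2}h^{-1}).$$
This is $o_P(\sigma_n)$, since $Nh/n\le h\to0$. As $\widehat\theta-\theta=o_P(\sigma_n)$, Slutsky's lemma completes the proof. ■

### 4.3. Application and confidence intervals

Theorem 4.2 gives the usual asymptotic interval, but inverting $D_n$ gives more. Let $\mathcal I_n(\eta)$ be the smallest closed interval containing $\{t_g:D_n(g)\le c_n(\eta)\}$.

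**Theorem 4.3.** *Under (H1)–(H3), for every $n\ge3$ and every covariate process,*
$$\mathbb P\big(\theta\in\mathcal I_n(\eta)\big)\ge1-\eta.$$
*If (H4) and (H5) also hold, the length of $\mathcal I_n(\eta)$ is $O_P(r_n)$.*

**Proof:** The first claim follows from Proposition 4.1. The second follows from Theorem 4.1, because $c_n(\eta)=O_P(1)$. ■

To state the converse, we say that a density satisfying (H5) has *exact power order $m$* in the following cases.

* In $\mathcal B_1$, with $m=\beta$.
* In $\mathcal B_k$, $k\ge3$, if $m>k-1$, $f$ is $C^k$ on a punctured neighbourhood of $\theta$, and $|f^{(k)}(t)|\asymp|t-\theta|^{m-k}$ there.
* In $\mathcal H$, by convention with $m=2+\alpha_0$, if $f''$ has Hölder constant smaller than $L$.

In the last two cases $b_f(h)\asymp h^m$, and so $r_n\asymp\omega_n(m)^{m-1}$.

Fix the laws of $Z$ and $C$. Call a law for i.i.d. data with these marginals *admissible* if it satisfies (H1)–(H3).

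**Theorem 4.4.** *Let $P$ be an admissible law that satisfies (H4), (H5), and (H2) with a constant $A_0<A$. Suppose that $f$ has exact power order $m$.*

**(i)** *Let $\mathcal J_n$ be intervals with coverage at least $1-\eta$ under every admissible law. For each $\varepsilon>0$ there is $c>0$ such that*
$$\liminf_nP\big(|\mathcal J_n|\ge cr_n\big)\ge1-2\eta-\varepsilon.$$

**(ii)** *In a smooth model, let $\bar\theta_n$ be estimators and $s_n>0$ constants. Suppose that $(\bar\theta_n-\theta(P_n))/s_n\to\mathcal N(0,1)$ under every admissible sequence $P_n$ with $P_n^{\otimes n}$ contiguous to $P^{\otimes n}$. Then $s_n/r_n\to\infty$.*

**Proof:** Write $\omega=\omega_n(m)$ and $e=\omega^m=e_n(\omega)$. Let $h=\omega/R$, where $R$ is a large constant. We first construct a candidate $g$ such that $g-f$ has integral zero, is bounded by $Ch^m$, and is supported within $Ch$ of $\theta$.

In $\mathcal B_1$, take $C$ large enough that the interval $\{f\ge f(\theta)-Ch^\beta\}$ contains $[\theta-h,\theta+h]$. Its length is $O(h)$. On it, replace $f$ by its average plus a sufficiently small zero-mean tent function with apex $\theta+h/2$. The result is unimodal, with $t_g-\theta=h/2$.

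In the smooth models, take a smooth odd function $\psi$, supported in $[-2,2]$, with $\psi(x)=x$ on $[-1,1]$. Put
$$g(t)=f(t)+c_0h^m\psi((t-\theta)/h).$$
Since $m>2$, we have $t_g-\theta\sim c_0h^{m-1}/\kappa$. In the Hölder model, $g\in\mathcal H$ for small $c_0$.

In $\mathcal B_k$, we have $|f^{(j)}(t)|\ge c|t-\theta|^{m-j}$ near $\theta$ for $2\le j\le k$. This follows by downward induction: either $f^{(j)}(\theta)\ne0$, or $f^{(j)}$ is the integral from $\theta$ of $f^{(j+1)}$, which has constant sign on each side. For $j\ge2$, the $j$-th derivative of the perturbation is $O(c_0h^{m-j})$ and is supported on $h\le|t-\theta|\le2h$. For small $c_0$ it therefore changes no sign, and we may keep $v_2,\dots,v_k$. Only the jump of $v_1$ moves, inside a region where $v_2=1$. Hence $g\in\mathcal B_k$.

Let $P_n$ have conditional density
$$\varphi(t|z')+(g-f)(t)\,\big(1-d(z,z')^\alpha/e\big)_+.$$
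For large $R$ we have $\|g-f\|_\infty\le(A-A_0)e$. For large $n$ we have $\varphi\ge f(\theta)/2$ wherever the perturbation is nonzero. So $P_n$ is admissible.

The minimality in the definition of $e_n$ gives $e^2\omega\,nP(d(z,Z)^\alpha<e)\le1$. Therefore
$$n\chi^2(P_n,P)\le\frac{Ch^{2m+1}}{e^2\omega}=CR^{-2m-1}.$$
It follows that the sequence is contiguous. By Pinsker's inequality, the two sample laws are within $CR^{-m-1/2}$ in total variation, and censoring cannot increase this distance.

Under $P$, the interval $\mathcal J_n$ thus contains both $\theta$ and $t_g$ with probability at least $1-2\eta-CR^{-m-1/2}$. Taking $R$ large proves (i).

For (ii), compare the probabilities of $\{\bar\theta_n\le\theta\}$ under the two laws. With $\Phi$ the standard normal distribution function, we obtain
$$\limsup_n\big\{\Phi(cR^{1-m}r_n/s_n)-\tfrac12\big\}\le CR^{-m-1/2}.$$
Hence $\limsup r_n/s_n\le CR^{-3/2}$ for every large $R$. ■

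Under the conditions of Theorem 4.4, the finite-sample interval is thus shorter, by an unbounded factor, than any interval based on a centred normal limit that is stable under contiguous alternatives.

## 5. Examples

### 5.1. Bell-shaped lifetime densities

Let $g$ be a positive $C^k$ density on an open interval containing $\mathcal S$. Suppose that $g,\dots,g^{(k-1)}$ tend to zero at both ends, and that $g^{(k)}$ has at most $k$ zeros. By Rolle's theorem, $g^{(j)}$ has exactly $j$ zeros for $j\le k$. They are sign changes, and they interlace with those of $g^{(j-1)}$. Taking $v_j(t)$ to be the number of zeros of $g^{(j)}$ to the left of $t$ shows that $g\in\mathcal B_k$. The zeros need not lie in $\mathcal S$, or even within the follow-up period.

For the log-normal, inverse gamma and gamma densities, $t^jg^{(j)}(t)/g(t)$ is a polynomial of degree $j$ in $\log t$, $1/t$ and $t$, respectively. So, when $\mathcal S\subset(0,\infty)$, the first two belong to every $\mathcal B_k$, and the third belongs to $\mathcal B_k$ if its shape parameter exceeds $k$. Normal densities also belong to every $\mathcal B_k$. The classes are nonparametric: small $C^{k+1}$ perturbations of these examples remain in $\mathcal B_k$.

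### 5.2. Lengths of the confidence intervals

Assume (H1)–(H5). If $F_z(r)\asymp r^\lambda$ with $\lambda\ge0$, then
$$\omega_n(m)\asymp n^{-1/(2m+1+m\lambda/\alpha)}.$$
If $-\log F_z(r)\asymp r^{-\lambda}$ with $\lambda>0$, then $\omega_n(m)\asymp(\log n)^{-\alpha/(m\lambda)}$.

The polynomial case with $\lambda=0$ includes the problem without covariates. It gives the following lengths, all optimal in the sense of Theorem 4.4.

| Class on which coverage holds | True density | Order of the length |
|---|---|---|
| $\mathcal B_1$ | peak of unknown order $\beta$ | $n^{-1/(2\beta+1)}$ |
| $\mathcal B_3$ | log-normal ($m=3$) | $n^{-2/7}$ |
| $\mathcal B_3$ | proportional to a normal density on $\mathcal S$ ($m=4$) | $n^{-1/3}$ |
| $\mathcal B_k$, $k\ge3$ | unknown exact power order $m$ | $n^{-(m-1)/(2m+1)}$ |
| $\mathcal H$ | Hölder constant below $L$ | $n^{-(1+\alpha_0)/(5+2\alpha_0)}$ |

Finally, intersect over $k\ge3$ the intervals built for $\mathcal B_k$ with error probabilities $\eta2^{2-k}$. The result has coverage at least $1-\eta$ on $\bigcap_k\mathcal B_k$ for every $n\ge3$. Suppose that $f$ lies in this class, has an interior mode with $\kappa>0$, and is not a polynomial near $\theta$. Then Theorem 4.3 applies for every $k$, with $b_f(h)=O(h^k)$. When $F_z(r)\asymp r^\lambda$, the length is therefore
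$$O_P\big(n^{-\alpha/(2\alpha+\lambda)+\varepsilon}\big)\quad\text{for every }\varepsilon>0.$$
Without covariates, this is $O_P(n^{-1/2+\varepsilon})$.

## 6. Conclusion

Under (H1)–(H5), a single discrepancy statistic gives an estimator of the censored conditional mode at the oracle rate, and a finite-sample interval of the same order. In the smooth models it also supplies the bandwidths for a centred central limit theorem. Assumptions on the signs of derivatives can replace quantitative smoothness in time, and they permit nearly parametric lengths when there is no covariate.

The results are pointwise in $z$, and the rates hold in probability. The Hölder exponent in the covariate must be known, and the interval also needs its constant. The critical value is conservative, and we have not studied computation or numerical performance.
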